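\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}

\title{Limits of Online Budget-Feasible Mechanisms\\ with a Predicted Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A prediction of the optimal value lets an online procurement auction set prices without first sampling the sellers. For monotone submodular valuations, \citet{source} used such a prediction to obtain a posted-price mechanism that is $6$-consistent in every arrival order. They also proved a lower bound of $2$, which comes from the offline problem. We study how far their mechanism can be improved.

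For adversarial arrivals and a budget that must hold in expectation, we determine exactly which guarantees can be attained as a function of the prediction error. This gives the consistency--robustness frontier for bounded errors in closed form. With a hard budget, the same characterization holds up to the value of one agent and is attained by deterministic posted prices. The matching lower bound applies to all online algorithms, truthful or not.

We then consider a hard budget and agents of arbitrary value, with values revealed on arrival. Here no randomized posted-price mechanism has consistency below $2+2\ln 2>3.38$ in adversarial order, or below $2.31$ in random order. These two bounds concern mechanisms that observe only whether their offers are accepted, and we do not know whether they are tight.
\end{abstract}

\section{Introduction}
In a budget-feasible procurement auction \citep{singer}, a buyer hires agents whose costs are private. She wants a valuable set of agents, and the payments that make them truthful must fit within her budget. When the agents arrive online, she must also decide what a unit of value is worth before she has seen the market. The usual solution assumes a random arrival order and gives up an initial sample of the agents in order to estimate the optimal value $\OPT$.

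\citet{source} proposed to supply this estimate as a prediction $\omega$. Their main mechanism randomizes between a sampling mechanism and a posted-price mechanism that relies on $\omega$ alone (their Mechanism~2). The analysis of the latter does not use the arrival order. For monotone submodular valuations it gives the ratio $6$ when $\omega=\OPT$, and $6\cdot\OPT/\omega$ when $\omega$ is an underestimate. They prove two negative results. With adversarial arrivals and arbitrary errors, the ratio is $\Omega(n)$ for $n$ agents. With a perfect prediction it is at least $2$, even offline.

Two questions remain. The first is how the guarantee must deteriorate between a perfect prediction and an arbitrary one. The second is whether posted prices can bring the consistency from $6$ down to $2$. \citet{source} also point out that lower bounds specific to mechanisms in the random order model are lacking.

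\paragraph{Our Contribution}
All our results concern monotone submodular valuations.
\begin{itemize}
\item In Section~\ref{sec:mech} we assign an explicit cost $C(g)$ to every requirement of the form ``obtain value $g(s)$ whenever $\OPT=s$''. If $C(g)\le1$, a universally truthful mechanism meets the requirement in every arrival order and respects the budget in expectation. A deterministic posted-price mechanism with a hard budget meets it up to the value of one agent.

\item In Section~\ref{sec:lower} we prove the converse for adversarial arrivals. If $C(g)>1$, no online algorithm meets the requirement. This holds even if the algorithm knows the valuation in advance, pays only the true costs and keeps the budget only in expectation, and even if all agents have arbitrarily small values.

\item For adversarial arrivals and a budget in expectation, this answers the first question. If $\omega\le\OPT\le\eta\omega$, then consistency $\alpha>1$ and robustness $\rho\ge\alpha$ can be attained together exactly when
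\[
\frac1{\alpha-1}+\frac{\ln^+(\eta\alpha/\rho)}{\rho-1}\le1,
\]
where $\ln^+x=\max\{0,\ln x\}$. We also obtain the frontier for overestimates. Without a bound on the underestimate, consistency $2$ forces a ratio linear in $\OPT/\omega$, while any larger consistency permits a polylogarithmic one.

\item In Section~\ref{sec:posted} we answer the second question negatively. With a hard budget and values revealed on arrival, every posted-price mechanism has consistency at least $2+2\ln2>3.38$ in adversarial order. So the factor $6$ cannot be halved within this class of mechanisms. In random order the consistency is still more than $2.31$. To our knowledge, these are the first bounds above $2$ for posted prices with a perfect prediction and a monotone submodular valuation. They do not apply to mechanisms that collect bids.
\end{itemize}
The last two bounds rest on a construction that masks an instance inside a space of binary matrices. A mechanism that searches this space for cheap agents can be made to hire an almost worthless one, after which it cannot afford an agent who needs the whole budget.

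\paragraph{Related Work}
Offline, the optimal ratio of universally truthful mechanisms for additive valuations is $2$ \citep{chen,gravin}, and it is $e/(e-1)$ in large markets \citep{anari}. Our random order bound uses the family of cost distributions behind the lower bound of \citet{anari}. \citet{bks} introduced online posted prices proportional to marginal values. Their rule, applied at the scale $\OPT/2$, already obtains about half of the optimum when agents are small. Without predictions, \citet{cfpt} gave a constant-competitive posted-price mechanism in random order. \citet{cft} improved its ratio to $1046$ and proved a superconstant lower bound for the larger class of XOS valuations.

Thresholds that tighten as a resource is consumed are standard in one-way trading \citep{elyaniv} and online knapsack \citep{zhou}. \citet{sadeghi} extend them to fractional submodular objectives. Their ratio is at most $2+\ln(U/L)$ when marginal value per unit cost lies in $[L,U]$, and their bound is tight in the linear case. Our mechanisms use the same ideas, but assume nothing about value per unit cost. For one-way trading, \citet{sun} found the consistency--robustness frontier, and \citet{elenter} introduced performance profiles and observed that Pareto-optimal algorithms can be brittle. We adopt their viewpoint.

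The closest lower bound is the $1/2$-hardness of \citet{fnsz} for streaming submodular maximization. One phase of our construction in Section~\ref{sec:lower} is a knapsack version of their coverage function, and the idea of hiding one optimal element in each round is theirs. In particular, the bound of $2$ for algorithms with a perfect prediction is essentially due to them. We tune the phase to an arbitrary share of the budget and compose phases so that the bound is tight for every profile.

\section{Preliminaries}\label{sec:prelim}
There is a set $N$ of $n$ agents, and the budget is normalized to $1$. Agent $i$ has a private cost $c_i\in(0,1]$. The valuation $v:2^N\to\mathbb R_{\ge0}$ is monotone and submodular, with $v(\emptyset)=0$. We write $v(i\mid S)=v(S\cup\{i\})-v(S)$ and $v_{\max}=\max_i v(\{i\})$. Let $S^*$ maximize $v$ among the sets of total cost at most $1$, and let $\OPT=v(S^*)$. Monotonicity and submodularity give, for every $S$,
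\begin{equation}\label{eq:sub}
\OPT\le v(S)+\sum_{i\in S^*\setminus S}v(i\mid S).
\end{equation}
In a \emph{coverage function}, every agent covers a subset of a weighted universe, and $v(S)$ is the weight of the union.

Agents arrive one at a time, $n$ is known, and decisions are irrevocable. The order is either \emph{adversarial} or uniformly \emph{random}. The adversary does not see the mechanism's coins. Unless stated otherwise, $v$ may be queried without limit on the agents who have arrived, and only on them. This is the model of \citet{cft}. It covers the mechanisms of \citet{source}, and their $\Omega(n)$ bound also assumes it.

\medskip\noindent\textbf{Mechanism Design.}
A mechanism receives a bid from the arriving agent and chooses whether to hire her and what to pay. It is \emph{individually rational} if hired agents receive at least their bids. It is \emph{universally truthful} if bidding one's cost is optimal for every order and every outcome of the coins. It is \emph{budget-feasible}, or has a \emph{hard budget}, if its payments always total at most $1$. It is \emph{budget-feasible in expectation} if their expected total is at most $1$.

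A \emph{posted-price mechanism} receives no bids. It offers the arriving agent a price that does not exceed the remaining budget. She accepts if and only if the price is at least her cost, in which case she is hired at that price. The mechanism learns only her answer. Such a mechanism is universally truthful, individually rational and budget-feasible.

An \emph{online algorithm} sees each true cost on arrival, and the expected total cost of the agents it hires must be at most $1$. Every mechanism considered here is an online algorithm when the agents are truthful.

\medskip\noindent\textbf{Predictions.}
A mechanism is given a prediction $\omega>0$. It is \emph{$\alpha$-consistent} if its output $S$ satisfies $\EX[v(S)]\ge\OPT/\alpha$ whenever $\OPT=\omega$. It is \emph{$\rho$-robust on} a set $D$ if $\EX[v(S)]\ge\OPT/\rho$ whenever $\OPT\in D$. For fixed $\omega$ the error is determined by $\OPT$, so both notions are special cases of the following.

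\begin{definition}
A \emph{profile} is a function $g$ on a set $D\subseteq(0,\infty)$ with $0\le g(s)<s$. It is \emph{attainable} if some universally truthful, individually rational mechanism that is budget-feasible in expectation has $\EX[v(S)]\ge g(\OPT)$ for every instance with $\OPT\in D$ and every arrival order.
\end{definition}

\section{Optimal Mechanisms for Adversarial Arrivals}\label{sec:mech}
When $\OPT=s$, a profile allows us to lose $s-g(s)$. If we offer $1/(s-g(s))$ per unit of marginal value, the agents of $S^*$ who refuse are together worth no more than that. We should therefore offer at least this rate until we have collected $g(s)$. This leads to the definitions
\[
K(x)=\sup\Big\{\frac1{s-g(s)}\;:\;s\in D,\ g(s)>x\Big\},
\qquad
C(g)=\int_0^\infty K(x)\,dx,
\]
where $\sup\emptyset=0$. The function $K$ is non-increasing. Our first main theorem says that nothing cheaper is possible.

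\begin{theorem}\label{thm:main}
Let $g$ be a profile on $D$.
\begin{enumerate}
\item[(a)] If $C(g)\le1$, a deterministic posted-price mechanism obtains at least $g(\OPT)-v_{\max}$ in every order whenever $\OPT\in D$.
\item[(b)] If $C(g)\le1$, then $g$ is attainable.
\item[(c)] If $C(g)>1$, there is $\delta>0$ with the following property. For every $\theta>0$ there are a coverage function with $v_{\max}\le\theta$ and an arrival order such that every online algorithm, even one that knows both in advance, has $\EX[v(S)]\le g(\OPT)-\delta$ for some costs with $\OPT\in D$.
\end{enumerate}
\end{theorem}

The next two corollaries are stated for a budget in expectation. By (a) and (c), they also describe hard budgets as $v_{\max}\to0$. In their proofs we scale $\omega$ to $1$.

\begin{corollary}
Let $\eta\ge1$ and $1<\alpha\le\rho$. Consistency $\alpha$ together with robustness $\rho$ on $[\omega,\eta\omega]$ is attainable if and only if
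\[
\frac1{\alpha-1}+\frac1{\rho-1}\ln^+\frac{\eta\alpha}{\rho}\le1.
\]
For robustness on $[\omega/\eta,\omega]$, the condition is
\[
\frac1{\alpha-1}+\frac1{\rho-1}\ln^+\frac{\eta\rho(\alpha-1)}{\alpha(\rho-1)}\le1.
\]
In both cases the best single ratio $\alpha=\rho$ is $2+\ln\eta$.
\end{corollary}
\begin{proof}
Let $g(1)=1/\alpha$ and $g(s)=s/\rho$ elsewhere. The point $s=1$ contributes the rate $\alpha/(\alpha-1)$ on $[0,1/\alpha)$, whose integral is $1/(\alpha-1)$.

On $[1,\eta]$, no other point contributes a larger rate. For $x\ge1/\alpha$ we have $K(x)=1/((\rho-1)x)$ if $x<\eta/\rho$, and $K(x)=0$ otherwise. This gives the first condition.

On $[1/\eta,1]$ with $\eta>1$, the other points contribute $1/((\rho-1)\max\{x,1/(\eta\rho)\})$ for $x<1/\rho$. This exceeds $\alpha/(\alpha-1)$ exactly when $\max\{x,1/(\eta\rho)\}<x_0$, where $x_0=\frac{\alpha-1}{\alpha(\rho-1)}\le1/\rho$. The excess integrates to $\ln^+(\eta\rho x_0)/(\rho-1)$. For $\eta=1$ this term vanishes, as it should.
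\end{proof}

\begin{corollary}
Let $D=[\omega,\infty)$. For all fixed $\alpha>2$ and $\kappa>0$, there is an attainable profile with $g(\omega)=\omega/\alpha$ and $s/g(s)=O(\log^{1+\kappa}(2s/\omega))$. An attainable profile with $g(\omega)=\omega/2$ has $g(s)\le\omega/2$ for all $s$.
\end{corollary}
\begin{proof}
Set $g(1)=1/\alpha$. For $s>1$ with $2^j\le s<2^{j+1}$, set $g(s)=\lambda2^j/(j+1)^{1+\kappa}$, where $\lambda\le1/2$. Bounding the supremum in $K$ by a sum over these pieces gives $C(g)\le1/(\alpha-1)+\sum_{j\ge0}2\lambda/(j+1)^{1+\kappa}$. This is at most $1$ for small $\lambda$. If instead $g(1)=1/2$, then $K\ge2$ on $[0,1/2)$, so $C(g)\le1$ forces $K(x)=0$ for $x>1/2$.
\end{proof}

We prove (a) and (b) here, and (c) in Section~\ref{sec:lower}.

\medskip\noindent\textbf{Mechanism 1.} Start with $S=\emptyset$. Offer each arriving agent $i$ the price $\int_{v(S)}^{v(S\cup\{i\})}K(x)\,dx$, and add her to $S$ if she accepts.

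\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The payments telescope, so past payments and the current offer total at most $C(g)\le1$. Let $s=\OPT\in D$, and suppose that the final set has $v(S)<g(s)-v_{\max}$. Then every interval of integration lies below $g(s)$, where $K\ge1/(s-g(s))$. By submodularity, every agent who refused has $v(i\mid S)\le(s-g(s))c_i$. Now \eqref{eq:sub} gives $s\le v(S)+s-g(s)<s$, a contradiction.
\end{proof}

To remove the loss of $v_{\max}$, we track the expected value instead. Let $F(y)$ be the expected value of a set that contains each agent $i$ independently with probability $y_i$.

\medskip\noindent\textbf{Mechanism 2.} Start with $y=0$. When agent $i$ arrives with bid $b_i\in(0,1]$:
\begin{enumerate}
\item Let $x_i=F(y)$ and $m_i=F(y+\mathbf 1_i)-F(y)$.
\item For $u\in(0,1)$, let $p_i(u)=\min\{1,\,m_iK(x_i+um_i)\}$, with $p_i(u)=0$ if $m_i=0$.
\item Draw $u_i$ uniformly from $(0,1)$. If $b_i\le p_i(u_i)$, hire $i$ and pay her $p_i(u_i)$.
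\item Whatever the outcome, set $y_i=\Pr_u[b_i\le p_i(u)]$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
An agent's price does not depend on her bid, so the mechanism is universally truthful and individually rational. The vector $y$ does not depend on the coins. Hence agents are hired independently, and $\EX[v(S)]=F(y)$ at all times.

Since $p_i$ is non-increasing, agent $i$ is hired when $u_i<y_i$ and is not hired when $u_i>y_i$. Her expected payment is thus at most $\int_{x_i}^{x_i+y_im_i}K(x)\,dx$. The upper limit is the new value of $F(y)$, so the expected payments total at most $C(g)$.

Let $s=\OPT\in D$, and suppose that $F(y)<g(s)$ at the end. Consider an agent with $y_i<1$ and $m_i>0$. There is $u\in(y_i,1)$ with $x_i+um_i<g(s)$. Then $1\ge c_i>p_i(u)$, so $c_i>m_i/(s-g(s))$. By submodularity,
\[
\EX[v(i\mid S)]\le m_i\le(s-g(s))c_i .
\]
If $y_i=1$ or $m_i=0$, then $\EX[v(i\mid S)]=0$. Taking expectations in \eqref{eq:sub} gives $s\le F(y)+s-g(s)<s$, a contradiction.
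\end{proof}

\section{A Matching Impossibility Result}\label{sec:lower}
Fix numbers $0=g_0<g_1<\dots<g_J$ and $0=r_0<r_1<\dots<r_J$, and put
\[
s_j=g_j+r_j,\qquad \Delta_j=s_j-s_{j-1},\qquad a_j=\frac{g_j-g_{j-1}}{r_j}.
\]
The profile $s_j\mapsto g_j$ has cost $\sum_ja_j$. The next lemma provides a hard distribution for it.

\begin{lemma}\label{lem:hard}
Suppose that $\sum_ja_j>1$, and let $\delta>0$. For every sufficiently large integer $k$ there is a random sequence of agents, each covering a subset of a fixed finite weighted universe, that is divided into $J$ phases and has the following properties.
\begin{enumerate}
\item[(i)] The number of agents, their costs and their individual values are deterministic. Each value is at most $s_J/k$.
\item[(ii)] The agents of the first $j$ phases always have optimum exactly $s_j$.
\item[(iii)] Consider any online algorithm that sees each agent's set on arrival. For some $j$, the agents it hires in the first $j$ phases have expected value at most $g_j+\delta$.
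\end{enumerate}
If $J=1$, the universe has uniform weights of total $s_1$, and each of the first $k$ agents has value $s_1/k$.
\end{lemma}

We first isolate the calculation that links the phases. Define
\[
\psi_j(x)=\frac1{1+a_j}\exp\Big(-\frac{x-a_j}{1+a_j}\Big),
\qquad
U_j(x_1,\dots,x_J)=\sum_{l=1}^j\Delta_l\prod_{m=l}^j\psi_m(x_m).
\]
In the limit of large $k$, $U_j$ will bound from below the weight left uncovered after phase $j$ by an algorithm that spends $x_m$ in phase $m$.

\begin{lemma}\label{lem:calc}
If $\sum_jx_j<\sum_ja_j$, then $U_j(x)>r_j$ for some $j$.
\end{lemma}
\begin{proof}
Otherwise write $U_j=r_je^{-d_j}$ with $d_j\ge0$, and set $U_0=d_0=0$. We have $U_j=(U_{j-1}+\Delta_j)\psi_j(x_j)$ and $(1+a_j)r_j=r_{j-1}+\Delta_j$. By convexity of the exponential,
\[
\exp\Big(\frac{x_j-a_j}{1+a_j}\Big)
=e^{d_j}\,\frac{r_{j-1}e^{-d_{j-1}}+\Delta_j}{r_{j-1}+\Delta_j}
\ge\exp\Big(d_j-\frac{r_{j-1}d_{j-1}}{(1+a_j)r_j}\Big).
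\]
Thus $x_j-a_j\ge(1+a_j)d_j-d_{j-1}r_{j-1}/r_j\ge d_j-d_{j-1}$. Summing gives $\sum_j(x_j-a_j)\ge d_J\ge0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\textbf{The construction.} Let $q=1-1/k$ and $\beta_j=q^{1+a_j}$, and choose $T$ with $q^T\le1/k$. Phase $j$ consists of $T$ rounds of $L$ agents each, followed by one \emph{closing} agent. The agents of round $t$ cost $(1-\beta_j)\beta_j^{t-1}$, and the closing agent costs $\beta_j^T$. The least cost $c_{\min}$ does not depend on $L$, and we choose $L\ge\max\{k,1/c_{\min}\}$.

Let $\Xi=[k]^{[J]\times[T]\times[L]}$ carry the uniform probability measure. The universe is $(0,s_J]\times\Xi$ with the product measure. It is effectively finite, since each interval $(s_{l-1},s_l]$ can be treated as a single point. For every round, draw a secret index $\sigma_{j,t}\in[L]$ uniformly and independently. For $t\le T+1$, let
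\[
Z_{j,t}=\{\xi\in\Xi:\ \xi_{j,t',\sigma_{j,t'}}\ne1\text{ for all }t'<t\}.
\]
Agent $i$ of round $t$ of phase $j$ covers $(0,s_j]\times\{\xi\in Z_{j,t}:\xi_{j,t,i}=1\}$. She is called \emph{secret} if $i=\sigma_{j,t}$. The closing agent covers $(0,s_j]\times Z_{j,T+1}$.

The individual values are $s_jq^{t-1}/k$ and $s_jq^T$, which proves (i) and the last sentence of the lemma. The secret agents and the closing agent of phase $j$ partition $(0,s_j]\times\Xi$, and their costs sum to $1$. No agent of the first $j$ phases covers anything else, which proves (ii).

\smallskip\noindent\textbf{Removing the secret agents.} The index $\sigma_{j,t}$ is independent of everything seen up to the end of its round. The algorithm hires at most $1/c_{\min}$ agents in expectation, so it hires at most $1/(Lc_{\min})\le1$ secret agents in expectation. Delete all secret and closing agents from its solution. This lowers the expected value of any prefix of the solution by at most $(J+1)s_J/k$. Let $X_j$ be the total cost of the remaining hired agents of phase $j$.

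\smallskip\noindent\textbf{One phase.} Fix the secret indices and the remaining solution. Consider phase $j$, and omit the index $j$. Let $y_t$ be the number of remaining agents from round $t$, with $y_t=0$ for $t>T$, and let $Y_t=y_1+\dots+y_t$. For $t\le T$, a random $\xi$ lies in $Z_t\setminus Z_{t+1}$ with probability $q^{t-1}/k$. In that case only the agents of the first $t$ rounds can cover it, and each non-secret one does so independently with probability $1/k$. Likewise, a point of $Z_{T+1}$ stays uncovered with probability $q^{Y_T}$. The fraction of $\Xi$ left uncovered by this phase is therefore
\[
\phi=\sum_{t\ge1}\frac{q^{t-1}}k\,q^{Y_t}
=\frac1{k(1-\beta)}\sum_{t\ge1}\pi_t\,q^{Y_t-a(t-1)},
\qquad\text{where }\pi_t=(1-\beta)\beta^{t-1}.
\]
The $\pi_t$ sum to $1$. Moreover, $\sum_t\pi_t(t-1)=\beta/(1-\beta)$ and $\sum_t\pi_tY_t=\sum_ty_t\beta^{t-1}=X/(1-\beta)$. Jensen's inequality gives
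\[
\phi_j\ge\psi_j^{(k)}(X_j),\qquad\text{where }\
\psi_j^{(k)}(x)=\frac{q^{(x-a_j\beta_j)/(1-\beta_j)}}{k(1-\beta_j)}.
\]
As $k\to\infty$ we have $k(1-\beta_j)\to1+a_j$, so $\psi_j^{(k)}\to\psi_j$ uniformly on $[0,1]$.

\smallskip\noindent\textbf{All phases.} Among the first $j$ phases, the layer $(s_{l-1},s_l]\times\Xi$ can be covered only by phases $l,\dots,j$. These depend on disjoint coordinates of $\xi$. So the uncovered weight of $(0,s_j]\times\Xi$ after phase $j$ is
\[
\sum_{l=1}^j\Delta_l\prod_{m=l}^j\phi_m
\ \ge\ \sum_{l=1}^j\Delta_l\prod_{m=l}^j\psi_m^{(k)}(X_m).
\]
The right side is a positive combination of exponentials of affine functions, and hence is convex in $(X_1,\dots,X_J)$. Put $x_m=\EX[X_m]$, so that $\sum_mx_m\le1$. By Jensen's inequality, the expected uncovered weight is at least $U_j(x)-o(1)$, where the error tends to $0$ with $k$ uniformly over all algorithms. For the index $j$ from Lemma~\ref{lem:calc}, the expected value after phase $j$ is at most $s_j-r_j+o(1)=g_j+o(1)$, including the deleted agents. This proves (iii).
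\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Since $K$ is non-increasing and $C(g)>1$, there are finitely many points $0=x_0<x_1<\cdots$ and numbers $0<t_i<K(x_i)$ with $\sum_i(x_i-x_{i-1})t_i>1$. For each $i$, choose $s\in D$ with $g(s)>x_i$ and $1/(s-g(s))>t_i$. The restriction of $g$ to these points still has cost above $1$.

Repeatedly delete a point $s$ if another remaining point $s'$ has $g(s')\ge g(s)$ and $s'-g(s')\le s-g(s)$. This does not change the cost. It leaves points $s_1<\dots<s_J$ along which $g(s)$ and $s-g(s)$ are both positive and strictly increasing. By continuity, for some $\delta>0$ the numbers $g_j=g(s_j)-2\delta$ and $r_j=s_j-g_j$ satisfy the hypotheses of Lemma~\ref{lem:hard}. Apply it with error $\delta/2$, and take $k$ so large that $s_J/k\le\min\{\theta,s_1,\delta/2\}$.

To fix the valuation in advance, replace each position of the sequence by a block of agents, one for every set that can occur at that position. This determines $v$ and the order. Given a realization of the sequence and an index $j$, define an instance as follows. In each block of the first $j$ phases, the agent with the realized set has the prescribed cost. All other agents cost $1$. An agent of cost $1$ is feasible only alone, so this instance has $\OPT=s_j$.

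An algorithm's run on the instance with index $J$ can be simulated online from the original sequence, ignoring any hires of cost $1$. Let $j$ be the index that (iii) gives for this simulation. The runs on the instances with indices $j$ and $J$ agree through phase $j$. On the former, the algorithm hires at most one agent of cost $1$ in expectation. Its expected value there, averaged over realizations, is at most $g_j+\delta/2+s_J/k\le g(s_j)-\delta$. Some realization therefore satisfies the same bound.
\end{proof}

\section{Impossibility Results for Posted Prices}\label{sec:posted}
By Theorem~\ref{thm:main}(a), posted prices approach consistency $2$ when all agents are small. We now show that they cannot do so in general.

\begin{theorem}\label{thm:adv}
In adversarial order, every $\alpha$-consistent randomized posted-price mechanism for monotone submodular valuations has $\alpha\ge2+2\ln2>3.38$.
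\end{theorem}

\begin{theorem}\label{thm:ro}
In random order, every $\alpha$-consistent randomized posted-price mechanism for monotone submodular valuations has $\alpha\ge1/(1-Q)>2.31$, where $Q=0.5671\ldots$ solves $Q=e^{-Q}$.
\end{theorem}

Throughout this section $\omega=1$. Fix a valuation, an order and the mechanism's coins. The \emph{idle price} of an agent is the offer she receives if all earlier offers are refused. An offer of $1$ cannot be refused, and we set all idle prices after such an offer to $0$. Idle prices do not depend on costs, or on the values of agents who have yet to arrive. \emph{The first agent hired is the first whose idle price is at least her cost, and she is paid that price.} We also use repeatedly that a mechanism which hires an agent of cost $1$ hires nobody else.

Let $\mathcal X$ be the set of $h\times d$ matrices over $\F_2$. Reading each column as an element of the field $\F_{2^h}$ identifies $\mathcal X$ with $\F_{2^h}^d$. A \emph{random line} is the set $\Lambda=\{A+uB:u\in\F_{2^h}\}$, where $A,B\in\mathcal X$ are independent and uniform. The next lemma says that a line has small rank, and yet is hard to avoid while searching for random matrices.

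\begin{lemma}\label{lem:line}
The rows of all matrices in $\Lambda$ span a space of dimension at most $2h$ over $\F_2$. If a fixed set $P\subseteq\mathcal X$ has density $\mu>0$, then $\Pr[\Lambda\cap P=\emptyset]\le1/(2^h\mu)$. If each of $z_1,\dots,z_m$ is uniform on $\mathcal X$, then for every fixed $P$,
\[
\Pr[\Lambda\cap P=\emptyset\text{ and some }z_i\in P]\le\sqrt{m/2^h}.
\]
\end{lemma}
\begin{proof}
Multiplication by $u$ applies the same $\F_2$-linear map to every column. So each row of $A+uB$ is a combination of rows of $A$ and $B$. The $2^h$ matrices $A+uB$ are uniform and pairwise independent. The number of $u$ with $A+uB\in P$ therefore has mean $2^h\mu$ and variance at most $2^h\mu$, and Chebyshev's inequality gives the second claim. The last probability is $0$ if $P$ is empty, and otherwise it is at most $\min\{m\mu,1/(2^h\mu)\}\le\sqrt{m/2^h}$.
\end{proof}

\subsection{Adversarial Order}
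\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Fix a small $\delta>0$. Apply Lemma~\ref{lem:hard} with $J=1$, $g_1=\frac12+\delta$, $r_1=\frac12-\delta$ and a large even $k$. Call the result the \emph{base sequence}. It has $m\ge k$ agents with costs $c_1,\dots,c_m\ge c_{\min}$. Its optimum is $1$, and every online algorithm obtains at most $\frac12+2\delta$ on it in expectation.

Split the points of its universe evenly, so that there are $kh$ \emph{atoms} of weight $1/(kh)$, where $h$ is large enough that $\sqrt{m/2^h}\le1/k$. Base agent $i$ covers a deterministic number $h_i\le h$ of atoms, and $h_i=h$ for $i\le k$. Choose $d$ so large that $kh$ independent uniform vectors of $\F_2^d$ are linearly independent with probability at least $1-1/k$.

\smallskip\noindent\textbf{The agents.} The \emph{small} agents are the pairs $(i,z)\in[m]\times\mathcal X$. They arrive first, in a fixed order of non-decreasing $i$. Agent $(i,z)$ holds the first $h_i$ rows of $z$. The value of a set of small agents is the rank of the rows they hold, divided by $kh$. This function is monotone and submodular, and it is the same in all our instances. One small agent is worth at most $1/k$. By Lemma~\ref{lem:line}, the agents $(i,z)$ with $z$ on a given line are together worth at most $2/k$.

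They are followed by \emph{large} agents numbered $k/2,\dots,k$, in this order. The values of the large agents are added to the value of the small ones. We use the following random instances.

\smallskip\noindent\textbf{Instance $I$.} Draw the base sequence, and give each atom an independent uniform vector in $\F_2^d$. Let $z_i$ consist of the vectors of the atoms of base agent $i$, followed by $h-h_i$ fresh uniform rows. Thus $z_i$ is uniform on $\mathcal X$. The \emph{planted} agent $(i,z_i)$ costs $c_i$. All other agents cost $1$, and the large agents have value $0$.

A set of planted agents is worth at most the corresponding base agents, with equality if the atom vectors are linearly independent. Hence $\OPT\le1$ always, and $\OPT=1$ with probability at least $1-1/k$.

\smallskip\noindent\textbf{Instance $I_\ell$, for $k/2\le\ell\le k$.} Draw a random line $\Lambda$. Independently, draw $\gamma$ uniformly from the numbers $\gamma_t=c_{\min}(2k)^{-t}$ with $t\in[k^2]$, and draw independent uniform matrices $z_1,\dots,z_{k-\ell}$.
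\begin{itemize}
\item The planted agents $(i,z_i)$, for $i\le k-\ell$, cost $\gamma/k$.
\item All other agents $(i,z)$ with $z\in\Lambda$ are \emph{decoys} and cost $2\gamma$. The remaining small agents cost $1$.
\item Each large agent $j\le\ell$ has value $j/k$ and cost $1-\gamma$. The later ones have value $0$ and cost $1$.
\end{itemize}
A large agent of positive value can be combined only with planted agents. These are all affordable together with her, and are worth at most $1-\ell/k$, with equality if their rows are linearly independent. A feasible set without such a large agent is worth at most $1-\ell/k+2/k\le1$. So again $\OPT\le1$ always, and $\OPT=1$ with probability at least $1-1/k$.

\smallskip\noindent\textbf{The mechanism's choice.} Given the coins, consider the idle prices for the valuation of $I_k$. They are also the idle prices of the small agents in every instance, and of the large agents $j\le\ell$ in $I_\ell$. Let
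\[
P=\{z\in\mathcal X:\text{ some agent }(i,z)\text{ has idle price at least }2\gamma\},
\]
and let $E$ be the event that $\Lambda\cap P\ne\emptyset$. Let $j^*$ be the first large agent whose idle price is at least $1-\gamma$, with $j^*=\infty$ if there is none. Both $E$ and $j^*$ are determined by the coins, $\gamma$ and $\Lambda$. Put $p=\Pr[E]$ and $p_j=\Pr[\neg E\text{ and }j^*=j]$. Then $\sum_jp_j\le1-p$.

\smallskip\noindent\textbf{The value on $I$.} For fixed coins, an algorithm for the base sequence can draw the vectors itself, simulate the mechanism, and hire $i$ when $(i,z_i)$ is hired. So the mechanism's expected value, given its coins, is at most $\frac12+2\delta+\frac1k$.

For the analysis, draw $\gamma$ and $\Lambda$ independently of $I$. Given the coins, $E$ is independent of $I$, so the outcomes in $E$ contribute at most $p(\frac12+2\delta+\frac1k)$. If the mechanism obtains more than $1/k$, its first hire is a planted agent $(i,z_i)$. Since $c_i\ge2\gamma$, this implies $z_i\in P$. By Lemma~\ref{lem:line}, this happens together with $\neg E$ with probability at most $1/k$. Consistency now gives
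\begin{equation}\label{eq:A}
\frac1\alpha\le\frac p2+2\delta+O(1/k).
\end{equation}

\smallskip\noindent\textbf{The value on $I_\ell$.} We discard two events. The first is that some planted agent has idle price in $[\gamma/k,2\gamma)$. The $k^2$ intervals $[\gamma_t/k,2\gamma_t)=[2\gamma_{t+1},2\gamma_t)$ are disjoint, and the at most $k$ idle prices in question are independent of $\gamma$. So this event has probability at most $1/k$. The second is that $E$ fails although some $z_i\in P$. It has probability at most $1/k$ by Lemma~\ref{lem:line}. Outside these events there are two cases.

\smallskip\noindent\textbf{Case 1:} \underline{$E$ holds.} Some small agent of cost at most $2\gamma$ has idle price at least $2\gamma$, so the first hire is a small agent. She is paid at least $2\gamma$. For a planted agent this follows from discarding the first event, and for the others it follows from their costs. No large agent is then affordable, and the value is at most $1-\ell/k+2/k$.

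\smallskip\noindent\textbf{Case 2:} \underline{$E$ fails.} Every decoy has idle price below $2\gamma$, and every planted agent has idle price below $\gamma/k$. Either the mechanism hires a single small agent of cost $1$, or all small agents refuse. In the latter case it obtains $j^*/k$ if $j^*\le\ell$, and $0$ otherwise.

\smallskip Combining the cases, for every $\ell$ we have
\begin{equation}\label{eq:B}
\frac1\alpha\le p\Big(1-\frac\ell k\Big)+\sum_{j=k/2}^{\ell}\frac jk\,p_j+O(1/k).
\end{equation}
Multiply \eqref{eq:B} by $w_\ell$, where $w_\ell=\frac k\ell-\frac k{\ell+1}$ for $\ell<k$ and $w_k=1$, and sum over $\ell$. The weights satisfy
\[
\sum_{\ell\ge j}w_\ell=\frac kj,\qquad
\sum_\ell w_\ell=2,\qquad
\sum_\ell\frac\ell k\,w_\ell=1+\sum_{\ell=k/2}^{k-1}\frac1{\ell+1}=1+\ln2+O(1/k).
\]
Therefore
\[
\frac2\alpha\le p(1-\ln2)+\sum_jp_j+O(1/k)\le1-p\ln2+O(1/k).
\]
By \eqref{eq:A}, $p\ge2/\alpha-4\delta-O(1/k)$. Letting $k\to\infty$ and then $\delta\to0$ gives $(2+2\ln2)/\alpha\le1$.
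\end{proof}

\subsection{Random Order}
In random order, a mechanism can wait for a large agent for some time and start searching for small ones afterwards. We show that no choice of this time, even a randomized one, is good for both kinds of instance.

\begin{proof}[Proof of Theorem~\ref{thm:ro}]
Fix a small $\delta>0$. For a large $k$, let $\gamma=1/k^2$ and $h=k$. Choose $d$ so large that $k$ distinct uniformly random matrices of $\mathcal X$ have linearly independent rows with probability $1-o(1)$. Here and below, $o(1)$ refers to $k\to\infty$.

There is one small agent for each $z\in\mathcal X$. A set of small agents is worth the rank of all their rows, divided by $kh$. There are also $|\mathcal X|$ \emph{blank} agents of value $0$ and cost $1$.

Generate the order by independent uniform arrival times in $[0,1]$. By the Glivenko--Cantelli theorem, the fraction of small agents who arrive by time $t$ differs from $t$ by an amount whose supremum over $t$ has expectation $o(1)$. The same holds for the blank agents.

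Given the coins and the arrival times, let $P_t$ be the set of small agents who arrive by time $t$ and have idle price at least $\gamma$. Let $\tau$ be the first time at which $P_t$ has density at least $2^{-h/2}$ in $\mathcal X$, with $\tau=1$ if there is none. We use two instances, both drawn independently of the coins and the arrival times.

\smallskip\noindent\textbf{An instance with a large agent.} Give a uniformly random blank agent the additive value $1$. The small agents on a random line cost $\gamma$, and all other agents cost $1$. Then $\OPT=1$. The idle prices are unchanged until the large agent arrives.

She arrives by time $\tau$ with probability $\EX[\tau]+o(1)$. If she arrives later, then $\tau<1$, and by Lemma~\ref{lem:line} the line meets $P_\tau$ except with probability $2^{-h/2}$. In that case someone is hired before she arrives. She is then unaffordable, and the value is at most $2/k$. Hence
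\begin{equation}\label{eq:C}
\frac1\alpha\le\EX[\tau]+o(1).
\end{equation}

\smallskip\noindent\textbf{An instance with only small agents.} Let $\lambda=(1-\delta)/(1-Q+Q\ln Q)$, and let $Y\ge0$ have the distribution
\[
\Pr[Y\le x]=\frac{Q}{1-x/\lambda}\qquad\text{for }0\le x\le\lambda(1-Q).
\]
Integration gives $\EX[Y]=\lambda(1-Q+Q\ln Q)=1-\delta$. Plant $k$ distinct uniformly random small agents, with independent costs distributed as $\gamma+Y/k$. All other agents cost $1$. By the law of large numbers, the planted agents cost at most $1$ in total with probability $1-o(1)$. Thus $\OPT\le1$ always, and $\OPT=1$ with probability $1-o(1)$.

The small agents who arrive strictly before $\tau$ and have idle price at least $\gamma$ have density below $2^{-h/2}$. Except with probability $k2^{-h/2}=o(1)$, none of them is planted, and then no planted agent is hired before $\tau$.

Now condition on the coins, the arrival times and the planted set. The price $b$ offered to a planted agent is independent of her own cost. Given $b$, she accepts with probability at most $\Pr[Y\le kb]$, so
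\[
\Pr[\text{she accepts}\mid b]\cdot\Big(\frac1k-\frac b\lambda\Big)\le\frac Qk .
\]
For $kb<\lambda$ this follows from the distribution of $Y$, and otherwise the left side is not positive. Sum this inequality over the planted agents who arrive at time $\tau$ or later, and take expectations. Their expected number is $k(1-\EX[\tau]+o(1))$, each is worth at most $1/k$, and the payments total at most $1$. A hire of cost $1$ contributes at most $1/k$. Hence
\begin{equation}\label{eq:D}
\frac1\alpha\le Q(1-\EX[\tau])+\frac1\lambda+o(1).
\end{equation}

Substitute \eqref{eq:C} into \eqref{eq:D}, and let $k\to\infty$ and then $\delta\to0$. Since $\ln Q=-Q$, we obtain
\[
\frac{1+Q}\alpha\le1+Q\ln Q=1-Q^2,
\]
that is, $\alpha\ge1/(1-Q)$.
\end{proof}

\section{Conclusions}
For monotone submodular valuations and adversarial arrivals, the condition $C(g)\le1$ describes what a predicted optimum can guarantee, provided that the budget holds in expectation or the agents are small. In these settings truthfulness costs nothing. With a hard budget and large agents, posted prices cannot reach consistency $2$, even in random order.

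We have not determined the optimal consistency of posted prices in either order. Our instances are also very large, and we have made no attempt to optimize their size. The proofs in Section~\ref{sec:posted} use the fact that a posted-price mechanism cannot discover a cheap agent without paying her. They leave open whether a mechanism with a hard budget that collects bids can be $2$-consistent in random order. Finally, it would be interesting to find the analogue of Theorem~\ref{thm:main} for non-monotone valuations.

\end{document}
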